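# How Dense a Subgraph Can Be Discovered via Blurred-Graph Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dense subgraph discovery* under a query budget asks for a heavy $k$-vertex subgraph of a graph whose weights can only be sampled. We determine, with the exact leading constant, the best weight that an adaptive learner can reach on a complete graph with i.i.d. sub-Gaussian weights. The result covers subgraph sizes from order $\log n$ to $n^{o(1)}$, every polynomial lower limit on the size of a queried group, and every polynomial budget except one critical exponent. The optimal learner is a cascade of screening and exhaustive-search stages. For $k\gg\log n$, its approximation ratio does not depend on the weight distribution, and it is about $0.9544$ for $n$ edge queries. For $G(n,1/2)$, the result solves the fully adaptive Maximum Dense Subgraph Query Problem of Csóka and Pongrácz at every density.

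## 1 Introduction

*Dense subgraph discovery* is the search for a group of vertices that are unusually strongly connected. In protein interaction networks and social networks the weights have to be measured, and a measurement often reports only a noisy total over a group. Kuroki, Miyauchi, Honda and Sugiyama (2020) modelled this as *blurred-graph feedback*. They gave one algorithm for queries that must contain a prescribed minimum number of vertices, and another for a fixed budget.

Their guarantees show that a large enough budget suffices, and they leave two questions open. What does the best learner achieve when the budget is too small to learn the graph? How much is lost when queries cannot be small?

The first question is difficult even for noiseless single-edge queries on the simplest random input. Csóka and Pongrácz (2026) ask how large a subgraph of a given density can be found in $G(n,1/2)$ with $n^\delta$ adaptive queries. For a linear budget and $2\log_2 n$ vertices, the greedy algorithm reaches density $0.951$ (Das Sarma et al., 2009), while their upper bound is $0.98226$. Their method applies to densities above $3/4$. Appendix A reviews related work.

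We answer both questions for random weights and a prescribed output size. There are three contributions.

1) We give a learner, DS-Cascade, whose output weight is described by a variational formula $\Phi$ (Theorem 1).

2) We prove that no learner exceeds $\Phi$, whatever its adaptivity and running time (Theorem 2). This also gives the exact price of blur. With budget $T$ and minimum query size $q$, blur costs nothing to first order when $T\ge nq$. For $q^2\ll T\ll nq$ it has the effect of shrinking the graph to $T/q$ vertices. For $T\ll q^2$ the learner does no better than guessing. Here $\ll$ denotes a polynomial gap.

3) We evaluate $\Phi$. For $k\gg\log n$ it reduces to a maximization in one variable (Corollary 1). For $G(n,1/2)$ it solves the fully adaptive problem of Csóka and Pongrácz (Corollary 2). The answer in the example above is about $0.966$.

## 2 Problem Statement

### 2.1 Densest $k$-subgraph with random weights

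Let $G=(V,E,w)$ be the complete graph on $n$ vertices. The weights are i.i.d. from a fixed, known law $\nu$ with mean $0$ and variance $\sigma^2>0$, and
$$\Lambda(\theta):=\ln\mathbb E e^{\theta w_e}\le C_0\theta^2\qquad(\theta\in\mathbb R).$$
Centering loses nothing, because the output size is prescribed. We write $w(F)$ for the weight of $F\subseteq E$, $E(U)$ for the set of pairs inside $U\subseteq V$, and $w(U)=w(E(U))$.

Put $L=\ln n$. The output size $k$ satisfies $k=n^{o(1)}$ and $k/L\to\kappa\in(0,\infty]$. We measure weights in the unit
$$s=k^{3/2}\sqrt L .$$
"Whp" means with probability tending to $1$ as $n\to\infty$.

### 2.2 Blurred-graph feedback

A query is a set $U$ of at least $q\ge2$ vertices. Its answer is $w(U)$ plus independent $\mathcal N(0,R^2|E(U)|)$ noise, where $R>0$ is fixed.

**Problem 1.** Let $q=n^{\beta+o(1)}$ and $T=n^{\delta+o(1)}$, with $0\le\beta<1$ and $\delta>0$. Using at most $T$ adaptive queries, return a set $K$ of $k$ vertices with $w(K)$ as large as possible.

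We also treat two other kinds of feedback, and set $\beta=0$ for both. An *edge query* returns one weight exactly. *Unrestricted feedback* allows edge queries as well as queries to any nonempty $F\subseteq E$, with noise variance $R^2|F|$.

### 2.3 The value of the problem

For $\delta>2\beta$ define
$$a=\min\{1,\delta-\beta\},\qquad d=\min\{1,\delta/2\}.$$
Then $0<d\le a\le2d$. Informally, the learner can screen $n^a$ vertices against a small set, and can learn all weights among $n^d$ vertices.

Let $\psi(\theta)=\kappa\Lambda(\theta/\sqrt\kappa)$ if $\kappa<\infty$, and $\psi(\theta)=\sigma^2\theta^2/2$ if $\kappa=\infty$. For $z,m,y\ge0$ put
$$I(z)=\sup_{\theta\ge0}\,(\theta z-\psi(\theta)),\qquad \Gamma(m,y)=\inf_{\theta>0}\frac{y+m\psi(\theta)}{\theta}.$$
Thus $\Gamma(m,y)s$ is the Chernoff threshold for the weight of $mk^2$ edges at probability $n^{-yk}$.

A *block* consists of finitely many types $i$, with sizes $b_i>0$ and levels $h_i\in[0,a]$, and a symmetric matrix $z_{ij}\ge0$, such that
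$$z_{ij}=0\quad\text{if } h_i+h_j>2d,\tag{1}$$
$$\frac12\sum_{i,j\in J}b_ib_jI(z_{ij})\le\sum_{i\in J}b_ih_i\quad\text{for every set $J$ of types.}\tag{2}$$
Its size is $\sum_ib_i$. Its *gain* at position $x\ge0$ is
$$\sum_ib_i\,\Gamma(x,a-h_i)+\frac12\sum_{i,j}b_ib_jz_{ij}.$$
Let $g(x,b)$ be the supremum of the gain at $x$ over blocks of size $b$, and define
$$\Phi=\sup_{0=x_0<x_1<\dots<x_r=1}\ \sum_{j=1}^r g(x_{j-1},x_j-x_{j-1}).$$
A *schedule* is such a partition together with a block for each part.

## 3 Algorithm for Problem 1

### 3.1 DS-Cascade algorithm

**Estimating weights.** Reserve a set $W$ of $q$ vertices to pad the queries. Lemma 1 in Appendix C estimates all weights between two sets $U,U'$ with $(|U|+q)(|U'|+q)n^{o(1)}$ queries. The estimation errors are independent of the weights.

**Proposed algorithm.** Each block first screens fresh vertices against the current set and then searches the survivors exhaustively. A high level leaves more freedom for the search but makes the screening less selective. Condition (1) keeps the search within the budget, and (2) ensures that it succeeds.

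> **Algorithm 1: DS-Cascade**
>
> **Input:** a schedule and $c\in(0,1)$.
>
> Put $a'=ca+\frac34(1-c)d$, $\ h_i'=ch_i+\frac12(1-c)d$, and $S=\emptyset$. For each block in turn:
>
> 1. For each type $i$, take a pool of $\lceil n^{a'}\rceil$ unused vertices and estimate their weights to $S$. Let $A_i$ consist of the $\lceil n^{h_i'}\rceil$ vertices with the largest estimated total, breaking ties by index.
> 2. Call a pair between $A_i$ and $A_j$ *active* if $z_{ij}>0$, allowing $i=j$. Estimate the weights of all active pairs.
> 3. Among the sets with $\lfloor b_ik\rfloor$ vertices from each $A_i$, add to $S$ one with the largest estimated weight on active pairs.
>
> Fill $S$ up to size $k$ with unused vertices and return it.

### 3.2 Quality of the output

**Theorem 1.** *Let $\delta>2\beta$ and $\varepsilon>0$. For a suitable schedule and $c$, and all large $n$, DS-Cascade uses at most $T$ queries in a bounded number of rounds. Its output satisfies $w(K)\ge(\Phi-\varepsilon)s$ whp. The same holds with edge queries and $\beta=0$.*

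The proof is in Appendix D. The search takes time $n^{O(k)}$.

## 4 Optimality of DS-Cascade

Our main result is the matching impossibility theorem.

**Theorem 2.** *Let $\varepsilon>0$. If $\delta>2\beta$, the output of every learner for Problem 1 satisfies*
$$w(K)\le(\Phi+\varepsilon)s\quad\text{whp}.$$
*The same holds with unrestricted feedback and $\beta=0$. If $\delta<2\beta$, then $w(K)\le\varepsilon s$ whp.*

The proof, in Appendix F, has two parts.

### 4.1 From blurred queries to edge queries

**Proposition 1.** *Every learner in Theorem 2 can be coupled with an edge-query algorithm on weights $w^*$ of the same law, so that both return the same set $K$ and $w(K)=w^*(K)+o(s)$ whp. The algorithm makes at most $n^{\delta+o(1)}$ queries. If $\delta>2\beta$, it touches at most $n^{\delta-\beta+o(1)}$ vertices. If $\delta<2\beta$, it chooses $K$ before making any query.*

The idea is to reveal an edge just before the learner has gathered noticeable information about it. At that moment its weight is still almost a fresh sample from $\nu$.

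### 4.2 Every algorithm ends with a block

Let $\delta>2\beta$. Call an algorithm *admissible* if it makes at most $n^{2d+o(1)}$ edge queries on a complete graph with $N\le\min\{n,n^{a+o(1)}\}$ vertices and returns at most $k$ vertices.

**Proposition 2.** *There is a constant $C=C(\nu,d)$ with the following property. For every $\varepsilon\in(0,1/8)$, the output $K$ of any admissible algorithm whp satisfies one of these conditions:*

1. *$w(K)\le C\varepsilon^{1/4}s$.*
2. *There is $S\subset K$ such that, with $x=|S|/k$ and $b=|K\setminus S|/k$,*
$$b\ge\varepsilon/2\quad\text{and}\quad w(K)-w(S)\le\big(g(x,b)+C\varepsilon^{1/4}b\big)s.$$

We go back to the first time at which the eventual output had posterior probability at least $n^{-\varepsilon k}$. The edges queried after that time contribute little. At that time the output splits into a nearly determined core $S$ and a remainder. The remaining vertices behave, in pairs, like independent draws from lists of polynomial size, and the exponents of these sizes are the levels of a block. The main difficulty is that the lists depend on the weights. A deletion argument that holds for all lists at once overcomes it.

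## 5 Explicit Values

The proofs for this section are in Appendix G.

**Proposition 3.** *If $I(z)/z^2$ is nondecreasing on $z>0$, then blocks with one type suffice, and*
$$g(x,b)=b\,\Gamma(x,a-h)+\Gamma(b^2/2,\,bh),\qquad h=\min\Big\{d,\frac{ab}{2x+b}\Big\}.$$

The hypothesis holds for Gaussian weights, for uniform $\pm1$ weights, and for every $\nu$ when $\kappa=\infty$.

### 5.1 A universal approximation ratio

**Corollary 1.** *Let $\kappa=\infty$ and $\delta>2\beta$. The heaviest $k$-set has weight $(\sigma+o(1))s$ whp, and the optimal approximation ratio is*
$$\frac{\Phi}{\sigma}=\max_{0\le r<1}\ \frac{(1-r)\Big(\sqrt{2r(a-d)}+\sqrt{(1-r)d}\Big)}{1-r^{3/2}}.$$
*If $d<a$, then $\Phi$ is approached by blocks of geometrically increasing size, and no finite schedule attains it.*

For $\beta=0$, the ratio is numerically $0.9544$ at $\delta=1$ and $0.971$ at $\delta=3/2$. It equals $1$ at $\delta=2$. Adding vertices greedily gives $\int_0^1\sqrt{2x}\,dx\approx0.9428$.

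### 5.2 The Maximum Dense Subgraph Query Problem

Let $H$ be the binary entropy in bits. Define $D(y)\in[1/2,1]$ by $1-H(D(y))=\min\{y,1\}$. For $1\le\delta\le2$ and $\alpha>0$ put
$$\rho_\delta(\alpha)=\sup_{0=x_0<\dots<x_r=1}\ \sum_{j=1}^r\left[2b_jx_{j-1}\,D\Big(\frac{1-h_j}{\alpha x_{j-1}}\Big)+b_j^2\,D\Big(\frac{2h_j}{\alpha b_j}\Big)\right],$$
where $b_j=x_j-x_{j-1}$ and $h_j=\min\{\delta/2,\ b_j/(x_{j-1}+x_j)\}$. The first term is $0$ for $j=1$.

Following Csóka and Pongrácz, let $\alpha_\star(\delta,\infty,\eta)$ be the supremum of those $\alpha$ for which $n^\delta$ adaptive edge queries find, whp, a subgraph of $G(n,1/2)$ with $\alpha\log_2n$ vertices and edge density at least $\eta$.

**Corollary 2.** *The best edge density on $\alpha\log_2n$ vertices that $n^\delta$ adaptive edge queries can find in $G(n,1/2)$ is $\rho_\delta(\alpha)+o(1)$. For $1/2<\eta<1$,*
$$\alpha_\star(\delta,\infty,\eta)=\sup\{\alpha:\rho_\delta(\alpha)>\eta\}.$$
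*At the endpoint $\eta=1$ the value is $1+\delta/2$.*

Numerically, $\rho_1(2)\approx0.966$.

## 6 Conclusion

We determined the first-order trade-off between the budget, the minimum query size and the attainable density for random weights. Our results do not address worst-case weights, subgraphs of polynomial size, or the critical exponent $\delta=2\beta$. We also leave open how much of $\Phi$ can be reached in polynomial time.

# Supplementary Material

## A Related work

Kuroki et al. (2020) treat arbitrary weights and an unconstrained output size. Du et al. (2021) study aggregated feedback for general combinatorial families. Both bound the number of samples sufficient for a target accuracy.

Edge queries for cliques were studied by Feige et al. (2020), Conlon et al. (2019) and Alweiss et al. (2021a). Feige et al. find a clique of size $(1+\delta/2)\log_2n$ by greedy screening followed by one exhaustive search. DS-Cascade extends and iterates their construction. The recent preprint *The Cost of a Clique* (2026) also studies the query cost of large cliques, and we claim no priority for the endpoint $\eta=1$ of Corollary 2.

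For densities below $1$, Balister et al. (2019) determine what exists in $G(n,1/2)$. The strongest query bounds we know are those of Csóka and Pongrácz (2026). In the Gaussian submatrix problem, the greedy constant is due to Gamarnik and Li (2018), and Bhamidi et al. (2025) prove it optimal for online algorithms. Our learners need not commit to vertices as they go.

Several of our tools adapt known ideas. Lemma 4 is a form of the Rödl–Ruciński deletion method (see Janson and Ruciński, 2004). Lemma 6 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The core is chosen as in spread arguments for sunflowers (Alweiss et al., 2021b). Gamarnik et al. (2025) resample unseen edges at a random time. The edge loads in Proposition 1 follow individual privacy accounting (Feldman and Zrnic, 2021).

## B Notation and basic facts

The function $\Gamma$ is nondecreasing, concave and homogeneous of degree one. Hence it is jointly superadditive, and it is subadditive in $y$ for fixed $m$. It satisfies $0\le\Gamma(m,y)\le2\sqrt{C_0my}$ and is continuous on $[0,\infty)^2$. For $m>0$,
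$$mz\le\Gamma(m,y)\iff mI(z)\le y.$$
If $I(z)<\infty$ and $0<c<1$, then $I(cz)\le cI(z)$, and $cz=\psi'(\theta)$ for some $\theta\ge0$.

The function $g$ is nonnegative and lower semicontinuous for $b>0$. Indeed, multiplying the sizes in a block by $\lambda$ and its matrix by $\min\{1,1/\lambda\}$ gives another block. Superadditivity gives $\Phi\le\Gamma(1/2,a)$.

Suppose that the vertices carry labels from a finite set, and let $\theta$ be a symmetric nonnegative matrix indexed by labels. For a pair $e$ with labels $i,j$, put $\theta_e=\theta_{ij}\sqrt{L/k}$. Define the *score*
$$\ell_\theta(F)=\sum_{e\in F}\big(\theta_ew_e-\Lambda(\theta_e)\big).$$
A scalar $\theta$ stands for a constant matrix. For fixed scalar $\theta$ and $|F|\le k^2$,
$$\frac{\ell_\theta(F)}{kL}=\theta\,\frac{w(F)}s-\psi(\theta)\frac{|F|}{k^2}+o(1).\tag{3}$$

The *tilted law* has density $e^{\ell_\theta(F)}$. Under it the weights remain independent. With $z=\psi'(\theta_{ij})$, a weight in $F$ has mean $(z+o(1))\sqrt{L/k}$ and bounded variance, and its score has mean $(I(z)+o(1))L/k$.

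## C Technical lemmas for Theorem 1

**Lemma 1.** *Let $U,U'$ be vertex sets disjoint from $W$, possibly equal. With $O((|U|+q)(|U'|+q)k^4)$ nonadaptive queries, one can estimate all weights between them. The errors are centered Gaussians of variance $O(k^{-4})$, jointly independent of $w$.*

*Proof.* Split $U$ and $U'$ into groups of at most $q$ vertices. It suffices to handle a set $X$ of at most $2q$ vertices with $O(q^2k^4)$ queries.

There is a multiset of $O(q^2)$ vectors in $\{\pm1\}^{2q}$ on which the coordinates are uniform and $4$-wise independent (Alon et al., 1986). Repeat it to obtain a multiset $\Omega$ of size $\Theta(q^2k^4)$. For each $\chi\in\Omega$, query $W\cup\{v\in X:\chi_v=1\}$ and call the answer $y_\chi$.

The noiseless answer is a multilinear quadratic polynomial in $\chi$, in which $\chi_u\chi_v$ has coefficient $w_{uv}/4$. By orthogonality, $\frac4{|\Omega|}\sum_\chi\chi_u\chi_vy_\chi$ equals $w_{uv}$ plus a linear combination of the query noises. This error has variance $O(q^2/|\Omega|)$. ∎

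**Lemma 2.** *Let $x>0$ and $z=\psi'(\theta)$ with $\theta\ge0$. A sum of $(x+o(1))k$ independent weights is at least $(xz-o(1))s/k$ with probability at least $n^{-xI(z)-o(1)}$.*

*Proof.* Under the tilted law, the sum is $(xz+o(1))\sqrt{kL}$ whp by Chebyshev's inequality. On that event the density of the tilted law is $n^{xI(z)+o(1)}$. ∎

**Lemma 3.** *Let $b_i,h_i>0$ with $\sum_ib_i\le1$, and let $z_{ij}=\psi'(\theta_{ij})$. Suppose that (2) holds with its right side multiplied by some $c<1$. Let the $A_i$ be disjoint sets of sizes $\lceil n^{h_i}\rceil$. Whp some set $U$, with $\lfloor b_ik\rfloor$ vertices from each $A_i$, has weight at least $(\frac12\sum b_ib_jz_{ij}-o(1))s$ on its active pairs.*

*Proof.* Write $h(A)$ for the sum of the levels of the vertices in $A$, and put $c'=(1+c)/2$. Call $U$ *good* if it has the stated weight and
$$\ell_\theta(E(A))\le c'L\,h(A)\quad\text{for all }A\subseteq U.$$

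We first show that $U$ is good whp under the law tilted on $E(U)$. The weight condition follows from Chebyshev's inequality. For $t_i\in[0,1]$, integrate the hypothesis over the sets $J=\{i:t_i>u\}$ and use $t_it_j\le\min\{t_i,t_j\}$. This gives
$$\tfrac12\sum t_it_jb_ib_jI(z_{ij})\le c\sum t_ib_ih_i .$$
Hence $\ell_\theta(E(A))$ has mean at most $cLh(A)+o(|A|L)$.

Since $\Lambda''$ is bounded on compact sets, the centered log-moment generating function of this score at $\lambda\in(0,1]$ is $O(\lambda^2|A|^2L/k)=O(\lambda^2|A|L)$. A small fixed $\lambda$ shows that $A$ violates the condition with probability $n^{-\Omega(|A|)}$. There are at most $k^j$ subsets of size $j$, and $k=n^{o(1)}$, so a union bound applies.

Let $Z$ be the average of $e^{\ell_\theta(E(U))}\mathbf 1\{U\text{ good}\}$ over all $U$. We have shown that $\mathbb EZ\to1$. Moreover,
$$\ell_\theta(E(U))+\ell_\theta(E(U'))=\ell_\theta(E(U)\cup E(U'))+\ell_\theta(E(U\cap U')).$$
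So for independent uniform $U,U'$,
$$\mathbb EZ^2\le\mathbb E\,n^{c'h(U\cap U')}\le\prod_i\big(1+k\,n^{-(1-c')h_i}\big)^k=1+o(1).$$
The second inequality sums $\Pr[A\subseteq U']\,n^{c'h(A)}$ over $A\subseteq U$. Thus $Z>0$ whp. ∎

## D Proof of Theorem 1

Choose a schedule with total gain at least $\Phi-\varepsilon/2$. Since $a'<1$ and $\beta<1$, there are enough vertices for all pools.

By Lemma 1, step 1 costs at most $n^{\beta+\max\{a',\beta\}+o(1)}$ queries. Step 2 costs at most $n^{\max\{h_i',\beta\}+\max\{h_j',\beta\}+o(1)}$ for each active pair of types. These exponents are below $\delta$, because
$$h'_i<a'<\delta-\beta,\qquad h_i'+h_j'<2d\le\delta,\qquad 2\beta<\delta .$$
Whp every estimation error is at most $1/k$, so the errors affect the output weight by $o(s)$. With edge queries we use the exact weights instead.

Consider a block at position $x$. The current set $S$ depends only on the noise and on weights among earlier pools. If $x>0$, apply Lemma 2 with $z=c\,\Gamma(x,a-h_i)/x$. We have $xI(z)\le c(a-h_i)<a'-h_i'$. So whp more than $\lceil n^{h_i'}\rceil$ vertices of pool $i$ have weight at least $(c\,\Gamma(x,a-h_i)-o(1))s/k$ to $S$. The same bound then holds for every vertex of $A_i$. It is trivial for $x=0$.

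The sets $A_i$ are chosen independently of the weights among the current pools. Lemma 3 applies with levels $h_i'$ and matrix $c^2z$, so the active pairs of the chosen set contribute at least $(\frac{c^2}2\sum b_ib_jz_{ij}-o(1))s$. The choice is independent of the weights of the inactive pairs, which therefore contribute $o(s)$ whp. The same is true of the edges at the final filler vertices.

Each block thus earns at least $c^2$ times its gain, up to $o(1)$. Take $c$ close to $1$. ∎

## E Technical lemmas for Theorem 2

**Lemma 4.** *Let $\xi_i\ge0$ be finitely many random variables with $\mathbb E\prod_{i\in F}\xi_i\le1$ for every index set $F$. Let $(F_\alpha)$ be a finite family of index sets with coefficients $c_\alpha\ge0$, and let $u\ge1$ be an integer. With probability at least $1-e^{-u}$, some union $B$ of fewer than $u$ of the $F_\alpha$ satisfies*
$$\sum_\alpha c_\alpha\prod_{i\in F_\alpha\setminus B}\xi_i\le e\sum_\alpha c_\alpha .$$

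*Proof.* Normalize so that $\sum c_\alpha=1$, and put
$$\Xi_j=\sum_{\alpha_1,\dots,\alpha_j}c_{\alpha_1}\cdots c_{\alpha_j}\prod_{i\in F_{\alpha_1}\cup\dots\cup F_{\alpha_j}}\xi_i .$$
Then $\Xi_0=1$ and $\mathbb E\,\Xi_u\le1$. If no suitable $B$ exists, summing over the last index gives $\Xi_j\ge e\,\Xi_{j-1}$ for all $j\le u$. Markov's inequality finishes the proof. ∎

Fix $\gamma>0$ such that $a/\gamma\ge2$ is an integer. From now on the *levels* are the $M=a/\gamma+1$ numbers $0,\gamma,\dots,a$. The next lemma uses only that the weights are independent with $\mathbb Ee^{\theta w_e}\le e^{\Lambda(\theta)}$ for $\theta\ge0$.

**Lemma 5.** *Fix a matrix $\theta$ indexed by levels. For large $n$, the following holds with probability at least $1-e^{-n^\gamma}$. For every assignment of levels $h(v)$ that gives level $h$ to at most $n^{h+\gamma}$ vertices, there is a set $B$ of pairs such that:*

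1. *for each $h$, at most $n^{h+\gamma+o(1)}$ pairs in $B$ have $h$ as their larger level;*
2. *every set $U$ of at most $k$ vertices satisfies*
$$\ell_\theta(E(U)\setminus B)\le L\sum_{v\in U}(h(v)+\gamma)+2M .$$

*Proof.* Let $A_j$ be the class of level $j\gamma$, and let $u_j=\lceil n^{(j+1)\gamma}L^2\rceil$. For $j=0,1,\dots$ we choose a set $B_j$ of at most $u_jk^2$ pairs whose larger level is $j\gamma$. Define $Z_{-1}=1$ and
$$Z_j=\sum_{\substack{U\subseteq A_0\cup\dots\cup A_j\\|U|\le k}}n^{-\sum_{v\in U}(h(v)+\gamma)}\exp\ell_\theta\big(E(U)\setminus(B_0\cup\dots\cup B_j)\big).$$

Fix $j$ and any deterministic choice of $A_0,\dots,A_j,B_0,\dots,B_{j-1}$ of the permitted sizes. Condition on the weights inside $A_0\cup\dots\cup A_{j-1}$. Apply Lemma 4 with $u=u_j$, taking $F_U$ to be the pairs of $U$ that meet $A_j$ and $c_U$ to be the product of the other factors in the summand. We have
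$$\sum_Uc_U\le Z_{j-1}\big(1+n^{-(j+1)\gamma}\big)^{|A_j|}\le eZ_{j-1}.$$
So, except with probability $e^{-u_j}$, some $B_j$ gives $Z_j\le e^2Z_{j-1}$.

With $u_{-1}=0$, the logarithm of the number of deterministic choices is
$$O\big(Ln^{(j+1)\gamma}+Lk^2u_{j-1}\big)=o(u_j).$$
Hence, with the stated probability, the conclusion holds for all $j$ and all choices simultaneously. Given any assignment of levels, we can then choose $B_0,B_1,\dots$ in turn and obtain $Z_{M-1}\le e^{2M}$. Each summand obeys the same bound. ∎

**Lemma 6.** *Let $Y_1,Y_2,\dots$ take at most $n+1$ values and be exchangeable given a discrete variable $\mathcal G_0$. There is $r\le k^{3/4}$ with the following property. Put $\mathcal G=(\mathcal G_0,Y_1,\dots,Y_r)$, and let $\mu$ be the law of $Y_{r+1}$ given $\mathcal G$. If a set $\mathcal D$ of ordered pairs is determined by $\mathcal G$ and independent randomness, and $(\mu\otimes\mu)(\mathcal D)\le n^{-\gamma/2}$ always, then*
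$$\Pr[(Y_{r+1},Y_{r+2})\in\mathcal D]=O(k^{-3/4}).$$

*Proof.* Let $t_r$ be the entropy of $Y_{r+1}$ given $\mathcal G_0,Y_1,\dots,Y_r$. By exchangeability, $t_r-t_{r+1}$ is the mutual information of $Y_{r+1}$ and $Y_{r+2}$ given the same variables. Since $0\le t_r\le\ln(n+1)$, this is $O(Lk^{-3/4})$ for some $r\le k^{3/4}$.

Apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ conditionally, with $Q=\mu\otimes\mu$ and $f=\frac{\gamma L}4\mathbf 1_{\mathcal D}$. Averaging gives
$$\tfrac{\gamma L}4\Pr[(Y_{r+1},Y_{r+2})\in\mathcal D]\le O(Lk^{-3/4})+n^{-\gamma/4}.\qquad∎$$

## F Proof of Theorem 2

### F.1 Proof of Proposition 1

Put $\zeta=k^{-2}n^{-k^{-1/4}}=n^{-o(1)}$. A noisy query to an edge set $F$ adds a *load* of $1/(R^2|F|)$ to each of its edges. We extend the history by *exposing* weights, one at a time. An edge is exposed at the first of these moments:

- just before answering a query that raises its load above $\zeta^3$;
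- when the learner asks for its exact weight;
- after the learner has chosen $K$, if the edge lies in $E(K)$.

The learner ignores the extra information.

**Number of exposures.** Each noisy query adds total load $R^{-2}$, so at most $T/(R^2\zeta^3)+T+k^2=n^{\delta+o(1)}$ edges are exposed. This also gives the vertex bound when $\beta=0$.

In Problem 1, charge each vertex of a queried set $U$ the amount $1/(R^2|E(U)|)$. The total charge is at most $4T/(R^2q)$. Each endpoint of an edge exposed through its load has charge above $\zeta^3$, so there are at most $n^{\delta-\beta+o(1)}$ such endpoints. If $\delta<2\beta$, every load is $O(T/q^2)<\zeta^3$, and nothing is exposed before $K$ is chosen.

**Exposed weights are almost fresh.** Condition on the history just before $e$ is exposed, and on all other weights. The law of $w_e$ then has density proportional to $\exp(yZ_e-y^2\lambda_e/2)$ with respect to $\nu(dy)$. Here $\lambda_e\le\zeta^3$ is the load from answered queries, and
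$$Z_e=\lambda_ew_e+\sum_{j}\frac{\mathsf g_j}{R\sqrt{|F_j|}} .$$
The sum is over the answered queries $F_j$ that contain $e$, and $\mathsf g_j$ is the standardized noise.

This sum is a martingale with Gaussian increments and total conditional variance at most $\zeta^3$. So, for a large constant $C_1$, the event that $e$ is exposed with $|Z_e|>C_1\sqrt{\zeta^3L}$ has probability at most $n^{-4}$. Outside this event, the conditional law is within total variation $O(|Z_e|+\lambda_e)=o(\zeta)$ of $\nu$.

By Markov's inequality and a union bound over $e$, whp this event has probability at most $1/n$ given the history, at every exposure. Call an exposure *regular* if the law of $w_e$ given the history alone is within total variation $\zeta$ of $\nu$. Whp all exposures are regular.

**Simulation.** The edge-query algorithm generates the extended history itself. It samples each noisy answer from its conditional law given the history. To expose $e$, it queries $w^*_e$ and samples $w_e$ through an optimal coupling of $\nu$ with the conditional law of $w_e$. The generated history has the correct law.

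At a regular exposure, $w_e\ne w_e^*$ has conditional probability at most $\zeta$. With $m=\lceil2k^{5/4}\rceil$, the probability that some $k$-set contains $m$ such mismatches is at most $n^k(k^2\zeta)^m\le n^{-k}$. All weights have absolute value $O(\sqrt L)$ whp. Therefore $|w(K)-w^*(K)|=O(k^{5/4}\sqrt L)=o(s)$ whp. ∎

### F.2 Proof of Proposition 2

Round every weight down to a multiple of $1/n$. An algorithm that sees the rounded weights can sample the unrounded ones privately, and the weight of a set of at most $k$ vertices changes by at most $k^2/n$. So we may work with rounded weights. By fixing the private randomness, we may also assume that the algorithm is deterministic and never repeats a query.

The rounded weights have mean $O(1/n)$ and satisfy $\mathbb Ee^{\theta w_e}\le e^{\Lambda(\theta)}$ for $\theta\ge0$. Whp they all have absolute value $O(\sqrt L)$. There are $O(n\sqrt L)$ such values, so whp every value that occurs has probability at least $n^{-4}$.

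Choose $\gamma\le\varepsilon^2$ as in Appendix E.

**Step 1: time, core and levels.** Let $\mathcal H_t$ be the transcript of the first $t\le n^2$ queries, and let $Q_t$ be the set of queried pairs. Put
$$\pi_t(A)=\Pr[K=A\mid\mathcal H_t],\qquad p_t(A)=\Pr[A\subseteq K\mid\mathcal H_t].$$
Note that $\sum_Ap_t(A)\le2^k$.

Let $\tau$ be the first $t$ with $\pi_t(K)\ge n^{-\varepsilon k}$, and let $Q=Q_\tau$. This is not a stopping time, so we take union bounds over its values. An answer of probability $p$ multiplies a posterior probability by at most $1/p$. Hence whp
$$\tau=0\quad\text{or}\quad\pi_\tau(K)\le n^{4-\varepsilon k}.\tag{4}$$

Let the *core* $S$ maximize $p_\tau(A)n^{3\gamma|A|}$ over $A\subseteq K$, with ties broken by a fixed rule. Put $P=K\setminus S$. Then
$$p_\tau(S)\ge n^{-3\gamma k},\qquad p_\tau(S\cup U)\le n^{-3\gamma|U|}p_\tau(S)\quad\text{for }U\subseteq P.\tag{5}$$

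Given the weights, let $Y_1,Y_2,\dots$ be independent uniform elements of $P$, or a dummy symbol if $P=\emptyset$. Apply Lemma 6 with $\mathcal G_0=(\tau,\mathcal H_\tau,S)$ to obtain $r$, $\mathcal G$ and $\mu$.

Let $h(v)$ be the largest level $h$ with $\mu(v)\le n^{-h}$. At most $n^{h+\gamma}$ vertices have level $h$. For $h<a$ this holds because $\mu$ has total mass one, and for $h=a$ because $N\le n^{a+\gamma}$.

Let $P_h$ be the set of vertices of level $h$ in $P$, and let $P'=\bigcup_{h\ge2\gamma}P_h$. For scores, label the vertices of $P$ by their levels and give $S$ a separate label. Put $\Delta=kL^{7/8}=o(kL)$. Since $k=\Omega(L)$,
$$(n^2+1)(n+1)^r\,2^k(M+1)^k=e^{o(\Delta)}.\tag{6}$$

**Step 2: two counting estimates.** Whp,
$$|P\setminus P'|=o(k)\qquad\text{and}\qquad \pi_\tau(K)\ge e^{-\Delta}\,p_\tau(S)\prod_{v\in P}n^{-h(v)-\gamma}.\tag{7}$$

To prove this, fix $t$ and condition on $\mathcal H_t$. Fix candidate values of $S$ and $Y_1,\dots,Y_r$. Together with $\tau=t$, these determine the levels. We bound the probability that the candidates are correct and an estimate fails.

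At most $n^{2\gamma}$ vertices have level below $2\gamma$. If $P$ contains $m=\lceil\Delta/L\rceil$ of them, then $K\supseteq S\cup U$ for one of at most $n^{2\gamma m}$ sets $U$ that obey the second inequality in (5). This has probability at most $n^{-\gamma m}p_t(S)$.

For the second estimate, sum $\pi_t(S\cup P)$ over the sets $P$ that violate it. The sum is at most
$$e^{-\Delta}p_t(S)\prod_v\big(1+n^{-h(v)-\gamma}\big)\le e^{M-\Delta}p_t(S).$$
Summing both bounds over $t$ and the candidates gives $o(1)$ by (6).

The edge set $F=E(K)\setminus E(S\cup P')$ therefore has $o(k^2)$ elements, and it is one of at most $(n+1)^{2k}$ possible sets. For each fixed scalar $\theta$, Markov's inequality gives $\ell_\theta(F)\le3kL$ whp. Since $\theta$ is arbitrary, (3) shows that whp
$$w(K)\le w(S\cup P')+o(s).\tag{8}$$

**Step 3: pairs not yet queried.** For every fixed matrix $\theta$, whp
$$\ell_\theta(E(K)\setminus Q)\le\varepsilon kL+\Delta.\tag{9}$$
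Indeed, given $\mathcal H_t$, at most $n^{\varepsilon k}$ sets $A$ have $\pi_t(A)\ge n^{-\varepsilon k}$, and each has at most $(M+1)^k$ labelings. For each labeled set, $\exp\ell_\theta(E(A)\setminus Q_t)$ has conditional mean at most $1$. Apply Markov's inequality and (6).

**Step 4: queried pairs between $S$ and $P'$.** Let $E(S,v)$ be the set of pairs from $S$ to $v$. For every fixed scalar $\theta$, whp
$$\ell_\theta(E(S,v)\cap Q)\le(a-h(v)+\gamma)L\quad\text{for all }v\in P'.\tag{10}$$

For fixed $F$, the process $\exp\ell_\theta(F\cap Q_t)$ is a supermartingale. So for fixed $t$ and $S$, Lemma 4 applies to the variables $\xi_v=\exp\ell_\theta(E(S,v)\cap Q_t)$, $v\notin S$. Use singleton sets and $u=\lceil kL^2\rceil$, and take a union bound. Whp, for all $t$ and $S$, we have $\sum_v\xi_v\le eN$ after removing at most $u$ vertices.

Call $v\notin S$ *heavy* if $h(v)\ge2\gamma$ and $v$ violates the inequality in (10). A heavy vertex has $\mu(v)\le n^{-2\gamma}$ and $\mu(v)\le\xi_vn^{-a-\gamma}$. So whp the heavy vertices have $\mu$-mass at most
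$$un^{-2\gamma}+eNn^{-a-\gamma}\le n^{-\gamma/2}.$$
The heavy set is determined by $\mathcal G$. The probability that its mass is this small and that it meets $P$ is thus at most $kn^{-\gamma/2}=o(1)$. This proves (10).

**Step 5: pairs inside $P'$.** Let $\tilde w$ be an independent copy of $w$. Define $w'$ to equal $w$ on $Q$ and $\tilde w$ elsewhere, and write $\ell'_\theta$ for its scores. For each fixed $t$, the same construction with $Q_t$ gives i.i.d. weights. By a union bound over $t$, the conclusion of Lemma 5 holds for $w'$ whp, for any fixed $\theta$.

Let $B$ be the set it provides for our levels, chosen by a fixed rule. Take $B=\emptyset$ if the conclusion fails. Then $B$ is determined by $\mathcal G$ and $\tilde w$.

Call a pair *allowed* if its levels sum to at most $2d+\gamma$. Call it *exceptional* if both levels are at least $2\gamma$ and it either lies in $B$, or lies in $Q$ without being allowed. The exceptional pairs have $\mu\otimes\mu$-mass at most
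$$\sum_hn^{h+\gamma+o(1)}\,n^{-h-2\gamma}+n^{2d+o(1)}\,n^{-2d-\gamma}\le n^{-\gamma/2}.$$
By Lemma 6, $P$ contains $O(k^{5/4})$ exceptional pairs in expectation, and so at most $k^{4/3}$ whp. Their total absolute weight is $o(s)$, and their total absolute score is $o(kL)$. Hence whp
$$\ell'_\theta(E(U))\le L\sum_{v\in U}(h(v)+\gamma)+o(kL)\quad\text{for all }U\subseteq P'.\tag{11}$$

Let $E_0$ be the set of allowed pairs in $P'$. The set $E_0\setminus Q$ is independent of $\tilde w$, so $\tilde w(E_0\setminus Q)=o(s)$ whp by Chebyshev's inequality. The queried pairs of $P'$ outside $E_0$ are exceptional. Therefore whp
$$w(E(P')\cap Q)=w'(E_0)+o(s).\tag{12}$$

**Step 6: passing to a limit.** Suppose that the proposition fails with probability bounded away from zero along a subsequence. By diagonalization, we can choose failing outcomes along a further subsequence on which (4), (7), (8) and (12) hold, and on which (9)–(11) eventually hold for each rational $\theta$.

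If $\tau=0$ infinitely often, then (9) and (3) give $w(K)\le(\Gamma(1/2,\varepsilon)+o(1))s$ for those outcomes. This is the first alternative of the proposition, a contradiction. So assume that $\tau\ge1$.

From now on, sums run over levels at least $2\gamma$. Define $x=|S|/k$, $b_h=|P_h|/k$, and
$$X_h=\frac1s\Big(\sum_{v\in P_h}w(E(S,v))\Big)^{+},\qquad Z_{hh'}=\frac1{2s}\Big(\sum_{u\in P_h,\ v\in P_{h'},\ u\ne v}w'_{uv}\Big)^{+}.$$
These numbers are bounded by (9)–(11). Pass to a subsequence on which they converge, and use the same letters for the limits. Put $b=\sum_hb_h$, which is also the limit of $|P|/k$.

From (4), (5) and (7),
$$\varepsilon\le\sum_hb_h(h+\gamma)+3\gamma.\tag{13}$$
In particular, $b\ge\varepsilon-4\gamma>\varepsilon/2$.

Let $y_h=\sup_{\theta\ge0}(\theta X_h-xb_h\psi(\theta))$. Combine (9) and (10), using a separate tilt between $S$ and each $P_h$. For every set $J$ of levels we get
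$$X_h\le\Gamma(xb_h,y_h),\qquad\sum_{h\in J}y_h\le\sum_{h\in J}b_h(a-h+\gamma)+\varepsilon.\tag{14}$$
Similarly, (11) gives, for every $J$ and every matrix $\theta$,
$$\sum_{h,h'\in J}\Big(\theta_{hh'}Z_{hh'}-\tfrac12b_hb_{h'}\psi(\theta_{hh'})\Big)\le\sum_{h\in J}b_h(h+\gamma).\tag{15}$$
The positive parts are justified by using tilt zero wherever the weight is negative. Taking $\theta$ constant in (15) gives $\sum Z_{hh'}\le\Gamma(b^2/2,2b)=O(b^{3/2})$.

Finally, (8), (9) and (12) give
$$\limsup\frac{w(K)-w(S)}s\le\sum_hX_h+\sum_{h+h'\le2d+\gamma}Z_{hh'}+\Gamma(b^2/2,\varepsilon).\tag{16}$$
The last term is $O(b\sqrt\varepsilon)$. In these limiting bounds and below, implicit constants depend only on $\nu$ and $d$.

**Step 7: constructing the block.** We show that the right side of (16) is at most $g(x,b)+O(b\varepsilon^{1/4})$.

*Case $b<\sqrt\varepsilon$.* Here $\sum Z_{hh'}=O(b\varepsilon^{1/4})$. By (13) and (14), $\sum y_h\le ab+5\gamma$. Hence
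$$\sum_hX_h\le\Gamma(xb,\,ab+5\gamma)\le b\,\Gamma(x,a)+O(\sqrt{b\gamma}).$$
The error is $O(b\sqrt\varepsilon)$, since $\gamma\le\varepsilon^2$ and $b>\varepsilon/2$. The block with one type, level $0$ and $z=0$ has gain $b\,\Gamma(x,a)$.

*Case $b\ge\sqrt\varepsilon$.* If $b_hb_{h'}=0$, then (15) forces $Z_{hh'}=0$. Put $c=d/(d+2\gamma)$. For each $h$ with $b_h>0$, take a type of size $b_h$ and level $\hat h=c(h+\gamma)\le a$. Define
$$z_{hh'}=\frac{2cZ_{hh'}}{b_hb_{h'}}\quad\text{if }h+h'\le2d+\gamma,\qquad z_{hh'}=0\quad\text{otherwise}.$$
Condition (1) holds because $c(2d+3\gamma)\le2d$. Condition (2) follows by optimizing $\theta$ in (15) and using $I(cz)\le cI(z)$. So this is a block of size $b$. The second term of its gain differs from the second sum in (16) by $O(\gamma b)$.

Put $\varepsilon_h=(y_h-b_h(a-h+\gamma))^+$. By (14), $\sum\varepsilon_h\le\varepsilon$. Since $\hat h\le h+\gamma$, we have $y_h\le b_h(a-\hat h)+\varepsilon_h+2\gamma b_h$. Subadditivity in $y$ and joint superadditivity give
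$$\sum_hX_h\le\sum_hb_h\Gamma(x,a-\hat h)+\Gamma(xb,\,\varepsilon+2\gamma b).$$
The last term is $O(\sqrt{b\varepsilon})=O(b\varepsilon^{1/4})$.

In both cases, lower semicontinuity of $g$ shows that the second alternative holds for large $n$, provided that $C(\nu,d)$ is large enough. This contradicts the choice of outcomes. ∎

### F.3 Completing the proof

Apply Proposition 1. If $\delta<2\beta$, then $K$ is independent of $w^*$, so $w^*(K)=o(s)$ whp.

If $\delta>2\beta$, name the vertices in order of first use. This turns the edge-query algorithm into an admissible one. Apply Proposition 2 to it. If only the second alternative holds, the algorithm can query $E(K)$, find a suitable $S$ and return $S$ instead. Otherwise let it return the empty set. The new algorithm is again admissible, so we can repeat.

After at most $2/\varepsilon+1$ applications we obtain, whp, a chain $K=K_0\supset\dots\supset K_j$. Each step satisfies the second alternative, and $K_j$ satisfies the first. The values of $g$ along the chain sum to at most $\Phi$, and the values of $b$ sum to at most $1$. Hence
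$$w(K)\le\big(\Phi+2C\varepsilon^{1/4}+o(1)\big)s\quad\text{whp}.$$
Since $\varepsilon$ is arbitrary, Theorem 2 follows. ∎

## G Proofs for Section 5

**Proof of Proposition 3.** A block with one type of level $h\le d$ can attain the gain
$$f(h)=b\,\Gamma(x,a-h)+\Gamma(b^2/2,bh).$$
The function $f$ is concave on $[0,a]$. By superadditivity and homogeneity, it is maximized at $ab/(2x+b)$. So the stated $h$ maximizes it on $[0,d]$.

Now take any block of size $b$. Draw two types independently with probabilities $b_i/b$. Let $\bar h$ be the mean level, and let $\varphi$ be the probability that the two levels sum to at most $2d$. By (1), (2) and superadditivity, the gain is at most
$$b\,\Gamma(x,a-\bar h)+\Gamma(\varphi b^2/2,\,b\bar h).$$
If $\bar h\le d$, this is at most $f(\bar h)$.

Suppose that $\bar h>d$. Markov's inequality for $(a-h_i)+(a-h_j)$ gives $\varphi\le(a-\bar h)/(a-d)$. Since $\bar h>d\ge a/2$, we have $\bar h(a-\bar h)\le d(a-d)$, and thus $\varphi\bar h\le d$. The hypothesis on $I$ implies $\Gamma(m,\lambda y)\le\sqrt\lambda\,\Gamma(m,y)$ for $\lambda\ge1$. For $\varphi>0$ it follows that
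$$\Gamma(\varphi b^2/2,b\bar h)=\varphi\,\Gamma(b^2/2,b\bar h/\varphi)\le\sqrt{\varphi\bar h/d}\;\Gamma(b^2/2,bd)\le\Gamma(b^2/2,bd).$$
The case $\varphi=0$ is trivial. So the gain is at most $f(d)$. ∎

**Proof of Corollary 1.** Here $\Gamma(m,y)=\sigma\sqrt{2my}$. A union bound over $k$-sets shows that the optimum is at most $(\Gamma(1/2,1)+o(1))s=(\sigma+o(1))s$ whp. Theorem 1 with $a=d=1$ gives the matching lower bound.

By Proposition 3,
$$g(x,b)=\sigma b\max_{0\le h\le d}\Big(\sqrt{2x(a-h)}+\sqrt{bh}\Big),$$
which is homogeneous of degree $3/2$. Let $G^*$ be the supremum of $G(r)=g(r,1-r)/(1-r^{3/2})$ over $0\le r<1$. Then $g(x,x'-x)\le G^*(x'^{3/2}-x^{3/2})$, and telescoping gives $\Phi\le G^*$. The partitions $0<r^m<\dots<r<1$ have total gain tending to $G(r)$, and a single block gives $G(0)$. Hence $\Phi=G^*$.

For $r\ge r_0=(a-d)/(a+d)$, the constraint $h\le d$ does not bind. With $t=\sqrt r$, we then have
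$$G(r)^2=\sigma^2a\Big(1-\frac{t^2}{(1+t+t^2)^2}\Big),$$
which decreases in $r$. So the supremum is attained in $[0,r_0]$, where $h=d$. Since $h=d$ is feasible for every $r$, the formula follows.

If $d<a$, the term $\sqrt{2r(a-d)}$ shows that $G(0)<G^*$. The first block of any finite schedule therefore makes the telescoping inequality strict. ∎

**Proof of Corollary 2.** Give edges weight $1$ and non-edges weight $-1$. Then $\kappa=\alpha/\ln2$, and for $0\le z\le\sqrt\kappa$,
$$I(z)=\alpha\Big(1-H\Big(\frac{1+z/\sqrt\kappa}2\Big)\Big)=\kappa\sum_{j\ge1}\frac{(z^2/\kappa)^j}{2j(2j-1)}.$$
For larger $z$ we have $I(z)=\infty$. So Proposition 3 applies, with
$$\Gamma(m,y)=m\sqrt\kappa\,\Big(2D\Big(\frac{y}{\alpha m}\Big)-1\Big).$$
Theorems 1 and 2, with $a=1$ and $d=\delta/2$, now give the density $\rho_\delta(\alpha)$.

In the sum defining $\rho_\delta(\alpha)$, the coefficients add up to $1$, and every argument of $D$ is at least $1/\alpha$. Let $\lambda>1$ and $c=\min\{1,(\lambda-1)/\alpha\}$. Concavity of $D$ gives $1-D(\lambda y)\le(1-c)(1-D(y))$ for $y\ge1/\alpha$. Therefore
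$$1-\rho_\delta(\alpha/\lambda)\le(1-c)(1-\rho_\delta(\alpha)).$$
So $\rho_\delta$ is nonincreasing, and strictly decreasing wherever it is below $1$. This proves the formula for $\eta<1$.

For $\eta=1$, the lower bound is due to Feige et al. (2020). For the upper bound, let $\alpha=1+\delta/2+3\xi$ with $\xi>0$. In any partition, the parts with $\alpha x_j>1+\delta/2+2\xi$ have total length at least $\xi/\alpha$. Each of them satisfies $\alpha x_{j-1}>1-h_j+\xi$ or $\alpha b_j>2h_j+\xi$. In either case, one of its two terms has coefficient at least $b_j\xi/\alpha$ and argument at most $1-\xi/\alpha$. Hence
$$1-\rho_\delta(\alpha)\ge(\xi/\alpha)^2\big(1-D(1-\xi/\alpha)\big)>0.\qquad∎$$
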